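\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\widetilde r}
\newcommand{\txi}{\widetilde\xi}

\begin{document}
\title{An Infinitely Deep Denoising Autoencoder\\ Cannot Be Made Shallow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinite composition of Gaussian denoising autoencoders (DAEs) is a flow
that solves the backward heat equation. It is also the probability flow of a
diffusion model, which distillation methods try to replace with one network.
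We prove that its depth cannot be removed in general. For every $k$, we
construct densities on $\RR^d$ with second moment $O(d)$ such that the DAE at
each noise level is approximated by a ReLU network of constant depth and
polynomial size. Nevertheless, every ReLU network with
$\text{depth}\times\log(\text{width}+1)\le(\log d)^k$ approximates the flow
with mean squared error $\Omega(d)$. The lower bound is unconditional and
allows arbitrary weights. It holds because the flow is chaotic on typical
inputs. We also show that the intermediate layers can carry out any sequential
computation: every Boolean circuit of size $s$ is simulated by the exact flow
of a distribution whose DAEs have depth $O(\log s)$. Hence, unless
$\mathsf{P/poly}=\mathsf{NC/poly}$, some conditional diffusion models with
shallow denoisers have no sampler of polynomial size and polylogarithmic depth.
\end{abstract}

\section{Introduction}
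A denoising autoencoder (DAE) moves each point a little toward the data.
Sonoda and Murata \cite{SM} composed infinitely many DAEs and obtained a flow,
the \emph{continuous DAE}, whose pushforward solves the backward heat
equation. They used it to study two questions: \emph{why is a deep network
better than a shallow one}, and \emph{what do its intermediate layers do}?
Their evidence on the first question came from examples in which deep and
shallow DAEs follow different trajectories.

The same flow is now the deterministic sampler of diffusion models
\cite{Song21}, and the first question has become a practical one.
Distillation and consistency training \cite{LL,SH,Song23} fit one network to
the transport map of the flow, usually with the architecture of a single
denoiser. If such a fit always existed, infinite depth would be only a
convenient way to find a shallow map.

We show that the fit need not exist. The difficulty is that the vector field
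cannot be designed freely. One data distribution determines it at all times,
and a lower bound in mean square must hold on typical trajectories. We use
distributions that consist of many blocks, each of which stays hidden by the
noise until a prescribed moment. The flow then resolves the blocks one after
another. A single DAE has to perform only one step of this process, while the
flow performs all of them.

\subsection{Contributions of This Study}
\begin{itemize}
\item We prove an unconditional depth separation between DAEs and their
infinite composition (Theorem~\ref{thm:main}). The DAEs have constant depth,
and the flow needs more than any prescribed power of $\log d$, even for
constant relative error.
\item We show that the exact flow can amplify a perturbation of size
$e^{-(\log d)^k}$ to size $\sqrt d$ with constant probability
(Theorem~\ref{thm:chaos}).
\item We show that the exact flow simulates arbitrary circuits with DAEs of
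logarithmic depth (Theorem~\ref{thm:univ}). This gives a conditional lower
bound for all samplers, whether or not they imitate the flow.
\end{itemize}

\subsection{Related Work}
\subsubsection{Why Deep?}
Eldan and Shamir \cite{ES} separated one hidden layer from two. Telgarsky
\cite{Tel} separated larger depths by counting oscillations, and the last step
of our lower bound is his argument. In those works the target is designed
directly; here it must arise as the flow of a distribution with shallow
denoisers. The circuit-complexity barriers of \cite{VRPS} concern polynomially
Lipschitz targets and do not apply to our flow.

\subsubsection{What Do Deep Layers Do?}
Features of a diffusion sample are often decided in narrow windows of the noise
level \cite{LC}. Our constructions chain many such windows. Liu \cite{Liu}
argued that diffusion with exact scores has little sequential power, while
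diffusion with inexact scores is Turing complete. Theorem~\ref{thm:univ} shows
that exact scores suffice for sequential computation when the dimension grows
with the problem.

\subsubsection{Flow Inside Diffusion Models}
The flow is the heat-flow transport of Kim and Milman \cite{KM}. Its
sensitivity in high dimension is studied in \cite{Inst}, where amplification by
any fixed factor is shown to become likely. Xun and Price \cite{XP} proved that
sampling needs $\widetilde\Omega(\sqrt d)$ queries to approximate scores; see
\cite{WZ,Settle} for subsequent work on the optimal count, and \cite{Ana,KW}
for parallel queries. These bounds treat the score as a black box. They do not
restrict a distilled network, whose weights may depend on the distribution in
any way. To our knowledge, Theorem~\ref{thm:main} is the first unconditional
depth lower bound for such networks when the denoisers are shallow.

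\subsection{Background}
Two known ways of hiding information in noise are used below. The first is an
oscillating perturbation of a density, as in lower bounds for deconvolution
\cite{Fan}. We iterate it along a tree and track the flow through it. The
second is channel polarization \cite{Ari}, used as in wiretap coding \cite{MV}.

\subsection*{Organization of This Paper}
Section~\ref{sec:dae} defines the flow and states the separation.
Section~\ref{sec:data} constructs the data distribution, and
Section~\ref{sec:transport} analyzes its flow. Section~\ref{sec:univ} treats
circuits. The longer calculations are in the appendices.

\section{Shallow and Continuous DAEs}\label{sec:dae}
Let $X\sim\mu$ on $\RR^d$, let $Z$ be an independent standard Gaussian vector,
and let $\mu_t$ be the density of $X+\sqrt tZ$. The optimal Gaussian DAE is
\cite{AB,SM}
\[
g_t(y)=\EE[X\mid X+\sqrt tZ=y]=y+t\nabla\log\mu_t(y).
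\]

\begin{dfn}
The continuous DAE is the flow of
\begin{equation}\label{eq:flow}
\frac{\dd y_t}{\dd t}=\frac{y_t-g_t(y_t)}{2t}=-\frac12\nabla\log\mu_t(y_t),
\end{equation}
run from $t=T$ down to $t=0$. Its transport map is $\Phi(z)=y_0$, where
$y_T=\sqrt Tz$.
\end{dfn}

Up to a linear change of time, this is the continuous Gaussian DAE of
\cite{SM} started from $\mu_T$. By the continuity equation, $y_T\sim\mu_T$
implies $y_t\sim\mu_t$ for every $t$.

\begin{thm}\label{thm:main}
For every integer $k\ge1$ there are $c>0$ and, for infinitely many $d$, a
smooth density $\mu$ on $\RR^d$ with $\EE|X|^2\le4d$ such that the following
hold.
\begin{enumerate}
\item[(i)] For each fixed $b$ and every $0<t\le d^b$, some ReLU network of
depth $O(1)$ and size $d^{O(1)}$ approximates $g_t$ within $d^{-b}$ in
$L^2(\mu_t)$. The same holds for $\nabla\log\mu_t$. The implied constants
depend only on $k$ and $b$.
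\item[(ii)] Let $T\ge d^2$. Every ReLU network $f$ with $L$ hidden layers,
width $W$ and arbitrary weights satisfies
\[
L\log(W+1)\le(\log d)^k\quad\Longrightarrow\quad\EE|f(Z)-\Phi(Z)|^2\ge c\,d.
\]
\item[(iii)] For $T=d^2$, some deep ReLU network of size $d^{O(1)}$ satisfies
$\EE|f(Z)-\Phi(Z)|^2\le1$.
\end{enumerate}
\end{thm}

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $\ell^1$
norm. The constants $c$ and $C$ may depend on $k$. The notation $\poly(P)$
means $CP^{p}$ with an absolute exponent $p$. For two trajectories, $\delta$
denotes the difference between corresponding quantities. Differentials are
taken in the direction of decreasing $t$.

\section{A Data Distribution with Many Sharp Transitions}\label{sec:data}

\subsection{Construction}
Let $M$ be a large integer; all asymptotics are for $M\to\infty$. Set
\[
K=\lceil(\log M)^k\rceil,\qquad \Lambda=(\log M)^{k+2},\qquad H=k+2,\qquad
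\phi=\sqrt2\sin.
\]
We use a forest of $K$ trees with levels $0,\dots,H$. Level $\ell$ has
$D_\ell$ nodes, and for $\ell<H$ each of them has $N_\ell$ children. Starting
from $D_0=K$ and $R_0=M^2$, define
\[
P_\ell=D_\ell R_\ell,\quad N_\ell=P_\ell^{\,a},\quad
\eps_\ell=N_\ell^{-1/4},\quad D_{\ell+1}=D_\ell N_\ell,\quad
R_{\ell+1}=\begin{cases}MN_\ell,&\ell+1<H,\\ N_\ell^4,&\ell+1=H.\end{cases}
\]
Here $a$ is a large absolute integer. No exponent hidden in $\poly$ depends on
$a$. We may therefore assume, for each of the finitely many polynomials below,
\begin{equation}\label{eq:hier}
\poly(P_\ell)N_\ell^{-1/3}\le\eps_\ell,\qquad
\poly(P_{\ell+1})\eps_{\ell+1}\le N_\ell^{-2},\qquad \poly(M)\eps_0\le1.
\end{equation}
Finally, set $\tau=N_H$, $\sigma_j=2^{-j/K}R_H\sqrt\tau$ and
$n=D_HR_H^2\tau$. Each node carries a random value.

\paragraph{Roots.}
Put $v_0=0$ and
\begin{equation}\label{eq:chain}
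v_j=Mv_{j-1}+G_j\pmod{2M},\qquad v_j\in[-M,M),\quad j=1,\dots,K,
\end{equation}
where the $G_j$ are independent standard Gaussians. The $j$-th root has value
$v_j$.

\paragraph{Children.}
Given that a node of level $\ell$ has value $v$, its children are independent
with density
\begin{equation}\label{eq:child}
\bigl(1+vR_\ell N_\ell^{-1/2}\phi(N_\ell x)\bigr)\gamma(x),
\end{equation}
where $\gamma$ is the standard Gaussian density. If the children are not
leaves, we condition \eqref{eq:child} on $[-M,M]$. Since $\phi$ is odd, the
normalizing constant does not depend on $v$.

\paragraph{Data.}
The vector $X$ lists the leaves, with those of tree $j$ multiplied by
$\sigma_j$. They are followed by $n$ \emph{output coordinates}, which are
conditionally independent with law $N(0,2+v_K/M)$.

\medskip
Thus $d=D_H+n$ satisfies $M\le d\le M^C$, and
$\EE|X|^2\le D_HR_H^2\tau+3n\le4d$.

\subsection{Statistics of the Nodes}
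Given $(y,t)$, we assign to each node a \emph{gain} $r$, which depends only on
$t$, and a \emph{statistic} $\xi$. A leaf of tree $j$ has
$r=\sigma_j/\sqrt t$, and its statistic is its coordinate of $y/\sqrt t$.

Consider a node of level $\ell<H$, and write $N=N_\ell$ and $R=R_\ell$. If its
children have gain $\tr$ and statistics $\txi_1,\dots,\txi_N$, define
\begin{equation}\label{eq:stat}
u_l=\frac{\txi_l}{\sqrt{1+\tr^2}},\quad \psi_l=Nu_l,\quad
\xi=\frac1{\sqrt N}\sum_l\phi(\psi_l),\quad
s=\frac{N^2}{2(1+\tr^2)},\quad r=Re^{-s}.
\end{equation}
We also write $\beta=\tr/\sqrt{1+\tr^2}$ and $\rho=r/\sqrt N$, and
$\av{\cdot}$ for the average over $l$. All gains increase as $t$ decreases,
and $1-\beta\le1-\beta^2=2s/N^2$.

The measure $e^{\tr\txi x-\tr^2x^2/2}\gamma(x)\dd x$ is proportional to
$N(\beta u,(1+\tr^2)^{-1})$. Suppose that a child with the untruncated density
\eqref{eq:child} is observed as $\txi=\tr x+N(0,1)$. Then the likelihood of
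$v$ and the posterior mean of $x$ given $v$ are
\begin{equation}\label{eq:exact}
\text{const}\cdot\bigl(1+v\rho\,\phi(\beta\psi)\bigr)
\qquad\text{and}\qquad
\beta u+\frac{N}{1+\tr^2}\,
\frac{v\rho\,\phi'(\beta\psi)}{1+v\rho\,\phi(\beta\psi)}.
\end{equation}
When $|u|\le2\Lambda$, truncation changes the first by a factor
$1+O(e^{-cM^2})$ and the second by $O(e^{-cM^2})$.

\begin{dfn}
A state $(y,t)$ is \emph{regular} if, at every node of each level $\ell<H$,
we have $\max_l|u_l|\le\Lambda$ and $|\av{\cos2\psi}|\le N_\ell^{-1/3}$.
\end{dfn}

The next lemma says that each statistic behaves like a Gaussian observation of
the value of its node.

\begin{lem}\label{lem:law}
Let $y=X+\sqrt tZ$. Given that a node of level $\ell$ has value $v$, its
statistic is within $\eps_\ell$ of $N(rv,1)$ in the Wasserstein distance
$W_1$. With probability $1-O(e^{-\Lambda})$, the state is regular and
$|\xi-rv|\le\Lambda/2$ at every node.
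\end{lem}
\begin{proof}
The law is exactly Gaussian at the leaves. Suppose that the first claim holds
for the children of a node. Given $v$, the $u_l$ are independent and
identically distributed. By \eqref{eq:exact}, their law is within
$2\eps_{\ell+1}$ of $(1+v\rho\phi(\beta Nu))\gamma(u)\dd u$. Under this last
law,
\[
\EE\phi(\psi)=v\rho\bigl(e^{-N^2(1-\beta)^2/2}-e^{-N^2(1+\beta)^2/2}\bigr),
\qquad \EE\cos2\psi=e^{-2N^2}.
\]
We have $rN^2(1-\beta)^2\le CR/N^2$ and $\phi^2=1-\cos2\psi$. By
\eqref{eq:hier}, the true $\xi$ therefore has mean
$rv+O(\poly(P_\ell)/N)$ and variance $1+O(\poly(P_\ell)/N)$. The
Berry--Esseen bound in $W_1$ for bounded summands adds $O(N^{-1/2})$, which
proves the first claim. The second follows from Hoeffding's inequality, the
Gaussian tails of \eqref{eq:child}, and a union bound.
\end{proof}

\subsection{Order of the Transitions}
Let $r_j$ be the gain of the $j$-th root.

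\begin{lem}\label{lem:window}
There are times $T=t_0>t_1>\dots>t_K=\tau$ such that
\[
r_j(t)\le R_0e^{-\Lambda}\quad(t\ge t_{j-1}),\qquad
r_j(t)\ge R_0/2\quad(t\le t_j).
\]
\end{lem}
\begin{proof}
In tree $j$, let $s_\ell$ be the quantity $s$ of \eqref{eq:stat} at level
$\ell$. Define the window of the tree as the set of $t$ with
$s_0\in[1/2,\Lambda]$. For $\ell\le H-2$,
\[
s_{\ell+1}=\log M-\tfrac12\log\Bigl(\frac1{2s_\ell}-N_\ell^{-2}\Bigr),
\qquad\text{and}\qquad
t=\sigma_j^2\Bigl(\frac{N_{H-1}^2}{2s_{H-1}}-1\Bigr)^{-1}.
\]
In the window, $s_\ell\in[\log M,2\log M]$ for $\ell\ge1$. Moreover,
$\dd s_{\ell+1}/\dd s_\ell\le1/s_\ell$ and
$\dd\log t/\dd s_{H-1}\le2/s_{H-1}$. The length of the window in $\log t$ is
thus at most $2\log(2\Lambda)/(\log M)^{H-1}=o(1/K)$. Consecutive windows are
translates by $(2\log2)/K$, so they are disjoint. They all lie in $(\tau,T)$.
Choose the $t_j$ between them.
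\end{proof}

We call $[t_j,t_{j-1}]$ \emph{stage $j$}.

\section{Transport Analysis of the Continuous DAE}\label{sec:transport}

\subsection{From the Leaves to the Roots}
Let $\nu_\ell$ be the joint law of the values at level $\ell$. Define
$m(\xi,r)$ as the mean of the probability measure proportional to
\[
\exp\Bigl(\sum_i r_i\xi_ix_i-\tfrac12r_i^2x_i^2\Bigr)\nu_\ell(\dd x).
\]
Without the output coordinates, \eqref{eq:flow} would read exactly
$\dd\xi_i=m_i\,\dd r_i$ at the leaves. We show that this equation holds
approximately at every level. The error has to be small \emph{relative to the
distance between two trajectories}, because that distance will be far smaller
than $\eps_\ell$.

\begin{dfn}
Two paths of level-$\ell$ statistics on $[\tau,T]$ form an \emph{accurate
pair} if each satisfies $\dd\xi_i=m_i(\xi,r)\,\dd r_i+\dd E_i$, where for
every $t$
\[
\len_t(E)\le\eps_\ell,\qquad
\len_t(\delta E)\le\eps_\ell\max_{[t,T]}\|\delta\xi\|.
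\]
Here $\len_t$ is the $\ell^1$ length of a path over $[t,T]$.
\end{dfn}

\begin{lem}\label{lem:lift}
Consider two solutions of \eqref{eq:flow} that are regular at time $T$.
Suppose that at time $T$ they share their output coordinates
$y^{\rm out}$, that $\bigl||y^{\rm out}|^2/(T+2)-n\bigr|\le n^{2/3}$, and that
at each level $\ell<H$
\begin{equation}\label{eq:nondeg}
\|\delta\xi(T)\|\ge e^{-\Lambda/2},\qquad
N_\ell^{-1/2}\|\delta\psi(T)\|\le M\|\delta\xi(T)\|.
\end{equation}
Then their statistics form an accurate pair at every level.
\end{lem}
See Appendix~\ref{app:lift} for the proof.

\subsection{Amplification at the Roots}
At the roots write $w_j=\xi_j/r_j$ and $w_0=0$. After stage $j$, $w_j$ is an
estimate of $v_j$. The prediction of $v_j$ at the start of stage $j$ is
\[
c_j=Mw_{j-1}(t_{j-1})+b_j,
\]
where $b_j\in2M\ZZ$ is chosen so that $c_j\in[-M,M)$. Call a path \emph{safe}
if $|\xi_j(T)|\le\Lambda$ and $|c_j|\le M-2\sqrt M$ for all $j$, and
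$|c_K|\le0.9M$.

\begin{lem}\label{lem:amp}
Consider an accurate pair at level $0$ whose first path is safe. Suppose that
$\delta\xi(T)=(\Delta,0,\dots,0)$, where
$e^{-\Lambda/2}\le|\Delta|\le M^{2-K}/100$. Then
\[
\delta w_K(\tau)=(1+o(1))M^{K-1}\Delta.
\]
\end{lem}
See Appendix~\ref{app:amp} for the proof. In stage $j$ the flow sets
$w_j\approx c_j+\xi_j(T)$. It thus runs the recursion \eqref{eq:chain} with
the initial noise in place of $G_j$, and multiplies any difference in
$w_{j-1}$ by $M$.

\subsection{Sensitivity and Depth Separation}
For $y\in\RR^d$, let $\chi(y)=\min\{2,|y^{\rm out}|/\sqrt n\}$. Let $e$ be the
coordinate vector of a leaf of the first tree.

\begin{thm}\label{thm:chaos}
For every $T\ge d^2$ there is $0<h\le M^{1-K}$ such that
\[
\Pr\bigl(|\chi(\Phi(Z+he))-\chi(\Phi(Z))|\ge c\bigr)\ge1/2.
\]
\end{thm}
\begin{proof}
The relative entropy of $\mu_T$ with respect to $N(0,TI)$ is at most
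$\EE|X|^2/2T=O(1/d)$. Hence each of $\sqrt TZ$ and $\sqrt T(Z+he)$ has law
$\mu_T$ up to total variation $o(1)$. By Lemma~\ref{lem:law}, with probability
$1-o(1)$ both initial states are regular and $|\xi_j(T)|\le\Lambda$ for all
$j$. The condition on $|y^{\rm out}|$ in Lemma~\ref{lem:lift} holds with
probability $1-o(1)$ by Chebyshev's inequality.

\emph{Step 1: the initial difference.}
Only the statistics on the path from the perturbed leaf to the first root
differ at time $T$. By \eqref{eq:stat} and the mean value theorem,
\[
\Delta=h\Gamma\prod_{\ell<H}\phi'(\psi^*_\ell).
\]
Here $\Gamma\in[M,M^C]$ is deterministic, and $\psi_\ell^*$ lies between the
two phases on this path. Choose $h$ by $2^{H/2}h\Gamma=M^{2-K}/100$. The two
phases then differ by $o(1)$. By Lemma~\ref{lem:law}, each phase is
asymptotically uniform modulo $2\pi$. With probability at least $0.9$, all $H$
factors are therefore at least $c$ in absolute value. On this event
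\eqref{eq:nondeg} holds, and $cM\le M^{K-1}|\Delta|\le M/100$.

\emph{Step 2: safety.}
Take $y_T\sim\mu_T$, so that $y_{t_{j-1}}$ has the law of
$X+\sqrt{t_{j-1}}Z$. By Lemma~\ref{lem:law}, $c_j$ can be coupled to lie
within $\Lambda$ of $v_j$ modulo $2M$, except with probability
$O(e^{-\Lambda})$. The variable $v_j$ is a centered Gaussian reduced modulo
$2M$. Since a Gaussian density decreases away from zero,
\[
\Pr(|v_j|>M-x)\le 2x/(M-x)\qquad(0<x<M).
\]
A union bound over $j$ shows that the path is safe with probability at least
$3/4$. Lemmas~\ref{lem:lift} and~\ref{lem:amp} now give
$|\delta w_K(\tau)|\ge cM$ with probability at least $0.6$.

\emph{Step 3: the output.}
Let $\mathcal W(y)$ be the value of $w_K$ computed from the state $(y,\tau)$.
By \eqref{eq:stat}, it is $N_{H-1}/\sigma_K$-Lipschitz in the $\ell^1$ norm of
the leaf coordinates. Each coordinate of \eqref{eq:flow} has mean speed at
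most $1/(2\sqrt t)$. Consequently,
\[
\EE|\mathcal W(y_\tau)-\mathcal W(y_0)|\le N_{H-1}D_H\sqrt\tau/\sigma_K=o(1).
\]
In the same way, $\mathcal W(X)=\mathcal W(X+\sqrt\tau Z)+o(1)$ in
probability, and this is $v_K+o(1)$ by Lemma~\ref{lem:law}. The law of large
numbers gives $\chi(X)^2=2+v_K/M+o(1)$. Since $y_0$ has the law of $X$,
\[
\chi(y_0)^2=2+w_K(\tau)/M+o(1)\quad\text{in probability}.
\]
Apply this to both trajectories.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On any line, $f$ has at most $(W+1)^L$ affine pieces, because each layer cuts
each existing piece at most $W$ times. On each piece $|f^{\rm out}|$ is
convex, so $\chi\circ f$ has variation at most $4$ there. Integrating along
lines parallel to $e$ gives
\[
\EE|\chi(f(Z+he))-\chi(f(Z))|\le4h(W+1)^L\le4M^{1-K}e^{(C\log M)^k}=o(1).
\]
The laws of $Z$ and $Z+he$ are within $h$ in total variation. Together with
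Theorem~\ref{thm:chaos}, this yields $\EE|\chi(f(Z))-\chi(\Phi(Z))|\ge c$.
Since $\chi$ is $n^{-1/2}$-Lipschitz and $n\ge d/2$, part (ii) follows. Parts
(i) and (iii) are proved in Appendix~\ref{app:net}.
\end{proof}

\section{The Continuous DAE as a Sequential Computer}\label{sec:univ}
Consider a circuit with an input $p\in\{0,1\}^{s}$, called the \emph{prompt},
and gates $B_1,\dots,B_s$. Each gate is a fair coin, or a Boolean function of
at most two earlier gates or prompt bits.

\begin{thm}\label{thm:univ}
For every such circuit there are distributions $\mu^p$ on $\{\pm1\}^d$, with
$d=s^{O(1)}$, that have the following properties.
\begin{enumerate}
\item[(i)] Certain fixed parities of $X\sim\mu^p$ have the joint law of
$(B_1,\dots,B_s)$.
\item[(ii)] For each fixed $b$ and every $t>0$, one ReLU network with input
$(p,y)$, depth $O(\log s)$ and size $s^{O(1)}$ approximates the DAE of $\mu^p$
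within $s^{-b}$ in $L^2(\mu^p_t)$, for all $p$ and all large $s$.
\end{enumerate}
\end{thm}

A word in $\{+,-\}^h$ defines a random encoding of one bit on a binary tree of
height $h$. At a level marked $+$, a node passes its bit $B$ to both children.
At a level marked $-$, it passes $\kappa$ and $\kappa\oplus B$, where $\kappa$
is a fresh fair coin. The leaves are written as $\pm1$ and observed with
$N(0,t)$ noise.

The channel from the root to the observations is a synthetic channel of
Ar{\i}kan. Let $I$ be its capacity, and let $\mathsf Z=\int\sqrt{q_0q_1}$,
where $q_0,q_1$ are its output densities. We use the following facts
\cite{Ari,GX,HAU}.
\begin{itemize}
\item The average of $I$ over all words equals the capacity $I(t)$ of one
leaf, and $\log_2\frac2{1+\mathsf Z}\le I\le\sqrt{1-\mathsf Z^2}$.
\item A new root marked $+$ replaces $\mathsf Z$ by $\mathsf Z^2$. A new root
marked $-$ replaces it by a number between $\mathsf Z\sqrt{2-\mathsf Z^2}$ and
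$2\mathsf Z-\mathsf Z^2$.
\item The average of $\sqrt{\mathsf Z(1-\mathsf Z)}$ over all words is at most
$\lambda^h$, for an absolute $\lambda<1$.
\end{itemize}

\begin{proof}
\emph{Step 1: a threshold for each gate.}
Let $\theta_j=2-j/s$. The derivative of $I(t)$ is negative and continuous on
$[1,2]$, so $I(\theta_j)-I(\theta_{j-1})\ge c/s$. Take $h=C\log s$. For all
but a fraction $s^{-2}$ of the words, $\min\{\mathsf Z,1-\mathsf Z\}\le s^{-4}$
at both noise levels. Comparing average capacities shows that some word has
$\mathsf Z\le s^{-4}$ at $\theta_j$ and $1-\mathsf Z\le s^{-4}$ at
$\theta_{j-1}$.

Adding a root $+$ and then a root $-$ replaces a common bound $\eta$ on these
two numbers by $16\eta^2$. After $O(\log s)$ repetitions, both are at most
$\eta=2^{-s}$. Let block $j$ of $X$ be this encoding of $B_j$. This proves
(i). Adding noise degrades a channel. Therefore, for $t\le\theta_j$, the
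log-likelihood ratio of block $j$ has the correct sign and modulus at least
$1$, except with probability $2\eta$. For $t\ge\theta_{j-1}$, the two output
laws of the block are within $\sqrt{2\eta}$ in total variation.

\emph{Step 2: later gates can be ignored.}
Let $t\in[\theta_j,\theta_{j-1}]$; take $j=1$ if $t>2$, and $j=s$ if $t<1$.
Replace $B_{j+1},\dots,B_s$ by independent fair coins. At noise level
$\theta_j$, this changes the law of the observation $Y$ by at most
$s\sqrt{2\eta}$.

Fix a coordinate $l$. The law of $(X_l,Y_{-l})$ is recovered from that of
$(\operatorname{sign}Y_l,Y_{-l})$ by inverting a binary symmetric channel with
error probability below $1/4$. Hence the law of $(X_l,Y)$ changes by
$O(s\sqrt\eta)$. This remains true after more noise is added. It follows that
$\EE[X_l\mid Y]$ changes by $O(s\sqrt\eta)$ in mean square.

\emph{Step 3: the network.}
Decode $B_1,\dots,B_{j-1}$ in parallel from their own blocks. Conditioning on
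the decoded values changes $\EE[X_l\mid Y]$ by $O(s\eta)$ in mean square. After
this conditioning the blocks are independent. The law of $B_j$ is obtained by
evaluating a single gate.

The posterior means in each block are computed exactly by belief propagation,
with one upward and one downward pass. On log-likelihood ratios, its operations
are $x+x'$ and $2\operatorname{artanh}(\tanh\frac x2\tanh\frac{x'}2)$. Both are
$1$-Lipschitz in each argument, so errors grow by at most $2^{O(h)}=s^{O(1)}$.
For $t\ge1/s$, the messages are polynomially bounded outside an event of
exponentially small probability, and a known root bit can be represented by a
polynomially large message. Each operation is then approximated to any
inverse-polynomial accuracy with constant depth and polynomial size. For
$t<1/s$, a steep ramp applied to each coordinate of $y$ suffices.
\end{proof}

\begin{cor}
Suppose that, for every polynomial-size family of circuits, $\mu^p$ can be
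sampled from the prompt $p$ within total variation $1/3$ by randomized Boolean
circuits of polynomial size and polylogarithmic depth. Then
$\mathsf{P/poly}=\mathsf{NC/poly}$.
\end{cor}
\begin{proof}
Take a circuit without coins. One parity of the sample equals its output with
probability at least $2/3$. Take the majority of $O(s)$ independent copies, and
fix random bits that succeed for all prompts.
\end{proof}

\section{Discussion}
We returned to the two questions of \cite{SM} for their own model. On the role
of depth, Theorem~\ref{thm:main} shows that the infinite composition of shallow
DAEs can have a polynomial-size deep representation and no shallow one. On
intermediate layers, Lemma~\ref{lem:amp} and Theorem~\ref{thm:univ} exhibit a
mechanism: each layer reads what the earlier layers have resolved and uses it
to resolve the next part of the data.

The results have limits. The distributions are worst-case constructions, and
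we make no claim about natural images. Theorem~\ref{thm:main} concerns the
transport map of the exact flow. It does not exclude a shallow generator with
the same output law; only the conditional result of Section~\ref{sec:univ}
addresses such generators. Whether the unconditional depth bound can be raised
to a power of $d$ remains open.

\appendix

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
Let $\EE_V$ denote expectation under a fixed probability measure reweighted by
$e^V$. Put
\[
J=\EE_{V+U}F-\EE_VF=\int_0^1\mathrm{Cov}_{V+xU}(F,U)\,\dd x.
\]
For $\|U\|_\infty\le1$, this formula gives
\begin{equation}\label{eq:cov}
\begin{aligned}
|J|&\le C\|F\|_\infty\|U\|_\infty,\\
|\delta J|&\le C\|F\|_\infty\|\delta U\|_\infty
+C\|U\|_\infty\bigl(\|\delta F\|_\infty+\|F\|_\infty\|\delta V\|_\infty\bigr),
\end{aligned}
\end{equation}
where the norms of $F$ and $U$ are maximized over the two trajectories.

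\subsection*{Step 1. The leaves}
Put $q=|y^{\rm out}|^2/(t+2)$ and $\alpha=v_K/(M(t+2))$. Up to a constant, the
log-likelihood of the output coordinates is
\[
U=-\frac n2\log(1+\alpha)+\frac{q\alpha}{2(1+\alpha)}.
\]
By \eqref{eq:flow},
\[
\frac{\dd\log q}{\dd t}
=\EE\Bigl[\frac1{t+2+v_K/M}-\frac1{t+2}\,\Big|\,y\Bigr]=O(t^{-2}).
\]
Thus $|q-n|\le n^{2/3}+Cn/\tau$ on $[\tau,T]$. Since $n/\tau\le\poly(P_H)$,
\[
\|U\|_\infty\le C\bigl(|q-n|/t+n/t^2\bigr)\le\poly(P_H)\tau^{-1/3},\qquad
\|\delta U\|_\infty\le C(n/t)|\delta\log q|.
\]

Let $V$ be the log-likelihood of the leaf coordinates given the inner nodes.
Let $F$ be the second expression in \eqref{eq:exact} minus $\beta u$. Then
$\|F\|_\infty\le\poly(P_H)$, and $V$ and $F$ are $\poly(P_H)$-Lipschitz in
$\xi$. In particular,
\[
\Bigl|\frac{\dd\,\delta\log q}{\dd t}\Bigr|
\le Ct^{-2}\bigl(\poly(P_H)\|\delta\xi\|+(n/t)|\delta\log q|\bigr).
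\]
As $\delta q(T)=0$ and $n/\tau^2=o(1)$, we obtain
$|\delta\log q|\le\poly(P_H)\tau^{-1}\max_{[t,T]}\|\delta\xi\|$. The error at
a leaf is $\dd E=J\,\dd r$, and $r\le R_H$ on $[\tau,T]$. By \eqref{eq:cov}
and \eqref{eq:hier}, the pair is accurate at level $H$.

\subsection*{Step 2. The equation for the phases}
Suppose that the pair is accurate at level $\ell+1$, with error
$\widetilde E$. Write $N,R,P$ for $N_\ell,R_\ell,P_\ell$. Index the nodes of
level $\ell$ by $i$ and their children by $il$. Let
\[
\Psi(t)=N^{-1/2}\max_{[t,T]}\|\delta\psi\|,\qquad
\dd\varrho_i=\beta_i^{-1}\dd r_i.
\]
Then $\|\delta\xi\|\le\sqrt2\Psi$. From $\beta=\sqrt{1-2s/N^2}$ and
$r=Re^{-s}$,
\begin{equation}\label{eq:beta}
\int\dd\varrho_i\le CR,\qquad
\int(1-\beta_i)\,\dd\varrho_i\le CR/N^2,\qquad
r_i(1-\beta_i)\le R/N^2.
\end{equation}

Differentiate $u=\txi/\sqrt{1+\tr^2}$ and use \eqref{eq:exact}. The term
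$\beta u$ cancels, and we obtain
\begin{equation}\label{eq:phase}
\dd\psi_{il}=N^{-1/2}A_{il}\,\dd\varrho_i+\dd E'_{il},\qquad
A_{il}=\overline\EE\,
\frac{v_i\phi'(\beta_i\psi_{il})}{1+v_i\rho_i\phi(\beta_i\psi_{il})}.
\end{equation}
Here $\overline\EE$ refers to $\nu_\ell$ reweighted by
$\prod_{il}(1+v_i\rho_i\phi(\beta_i\psi_{il}))$. The term $\dd E'$ consists of
$N(1+\tr^2)^{-1/2}\dd\widetilde E$ and the truncation error. As long as
$|u|\le2\Lambda$, \eqref{eq:hier} gives
\[
\len_t(E')\le N^{-1},\qquad \len_t(\delta E')\le N^{-1}\Psi(t).
\]
In the second bound, the truncation error is absorbed by using
$\sqrt2\Psi\ge e^{-\Lambda/2}$.

Since $|A_{il}|\le2M$, each phase moves by at most $CMR/\sqrt N$. By
continuity and initial regularity, $|u|\le2\Lambda$ and
$|\av{\cos2\psi}|\le2N^{-1/3}$ on all of $[\tau,T]$. In particular,
$\av{\phi^2}$ and $\av{\phi'^2}$ are both $1+O(N^{-1/3})$.

\subsection*{Step 3. Comparison of the posterior means}
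Define $V$ and $U$ by
\[
V=\sum_i\bigl(r_i\xi_iv_i-\tfrac12r_i^2v_i^2\bigr),\qquad
V+U=\sum_{il}\log\bigl(1+v_i\rho_i\phi(\beta_i\psi_{il})\bigr).
\]
We have $|v_i\rho_i|\le MR/\sqrt N$ and $|\psi|\le2N\Lambda$. A second-order
expansion of the logarithm and \eqref{eq:beta} give
\begin{equation}\label{eq:rem}
\|U\|_\infty\le\poly(P)N^{-1/3},\qquad
|\partial U/\partial\psi_{il}|\le\poly(P)/N.
\end{equation}
Hence $\|\delta U\|_\infty\le\poly(P)N^{-1/2}\Psi$. Also
$\|\delta V\|_\infty+\|\delta m\|\le\poly(P)\|\delta\xi\|$. For
$\overline m=\overline\EE v$, \eqref{eq:cov} yields
\begin{equation}\label{eq:means}
\|\overline m-m\|\le\poly(P)N^{-1/3},\qquad
\|\delta(\overline m-m)\|\le\poly(P)N^{-1/3}\Psi.
\end{equation}

Write $A_{il}=\phi'(\psi_{il})\overline m_i+\kappa_{il}$, and put
$\vartheta_i=CM\bigl(M\rho_i+(1-\beta_i)N\Lambda\bigr)$. The integrand that
defines $\kappa_{il}$ and its derivative in $\psi_{il}$ are bounded by
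$\vartheta_i$. Therefore
\begin{equation}\label{eq:kappa}
|\kappa_{il}|\le\vartheta_i,\quad
|\delta\kappa_{il}|\le\vartheta_i\bigl(|\delta\psi_{il}|+\poly(P)\Psi\bigr),
\quad \int\vartheta_i\,\dd\varrho_i\le\poly(P)N^{-1/2}.
\end{equation}

\subsection*{Step 4. The error at level $\ell$}
By \eqref{eq:stat} and \eqref{eq:phase}, the error at level $\ell$ is
\[
\dd E_i=\bigl(\av{\phi'^2}\overline m_i-m_i+\av{\phi'\kappa}
+(1-\beta_i)m_i\bigr)\dd\varrho_i
+N^{-1/2}\sum_l\phi'(\psi_{il})\,\dd E'_{il}.
\]
Note that $|\delta\av{\phi'^2}|\le CN^{-1/2}\Psi$. From \eqref{eq:beta},
\eqref{eq:means} and \eqref{eq:kappa},
\[
\len_t(E)\le\poly(P)N^{-1/3},\qquad
\len_t(\delta E)\le\poly(P)N^{-1/3}\Psi(t).
\]
The same estimates, applied to the difference of the two equations
\eqref{eq:phase}, give
\[
\Psi(t)\le\Psi(T)+\poly(P)\max_{[t,T]}\|\delta\xi\|+\poly(P)N^{-1/3}\Psi(t).
\]
By \eqref{eq:nondeg}, $\Psi(t)\le\poly(P)\max_{[t,T]}\|\delta\xi\|$. Now
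\eqref{eq:hier} shows that the pair is accurate at level $\ell$. \qed

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}
Write $R=R_0=M^2$. In stage $j$, for offsets $b=(b_1,\dots,b_j)$, let
$\widehat m$ minimize
\[
Q_b(v)=\frac12\sum_{i\le j}
\bigl[(v_i-Mv_{i-1}-b_i)^2+(r_iv_i-\xi_i)^2\bigr]
\]
over $\RR^j$, with $v_0=0$. The vector $\widehat m$ is linear in $(\xi,b)$.

\subsection*{Step 1. The posterior is nearly Gaussian}
Suppose that $b\in(2M\ZZ)^j$, $Q_b(\widehat m)\le\sqrt M$, and
$|\widehat m_i|\le M-\sqrt M$ for $i\le j$. We show that
\begin{equation}\label{eq:laplace}
|m_i-\widehat m_i|\le\poly(M)e^{-\Lambda}\qquad(i\le j).
\end{equation}
The roots $i>j$ contribute at most $\poly(M)e^{-\Lambda}$ to the
log-likelihood, so we may drop them. The posterior density on $[-M,M)^j$ is
then proportional to $\sum_{b'\in(2M\ZZ)^j}e^{-Q_{b'}}$.

Let $c_0$ be a small constant, and suppose that $Q_{b'}(v)\le c_0M$. Since
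$r_i\ge R/2$ for $i<j$, we have $|v_i-\widehat m_i|\le C\sqrt{c_0M}/R$ for
these $i$. Comparing the first terms of $Q_{b'}(v)$ and $Q_b(\widehat m)$
then gives
\[
|v_i-\widehat m_i-(b'_i-b_i)|\le C\sqrt{c_0M}<\sqrt M\qquad(i\le j).
\]
If $v$ lies in the cube, this forces $b'=b$. If $b'=b$, it forces $v$ to lie in
the cube. The unnormalized posterior and the Gaussian measure $e^{-Q_b}\dd v$
on $\RR^j$ thus differ only by terms whose exponent exceeds $c_0M$. These terms
have total mass at most $C^Ke^{-c_0M/2}$. The Gaussian measure has mass at
least $e^{-\sqrt M}(CR)^{-K}$, and its coordinate variances are bounded. This
proves \eqref{eq:laplace}.

\subsection*{Step 2. The linear equation}
Let $b$ be any real vector. Suppose that
$\dd\xi_i=\widehat m_i\,\dd r_i+\dd E_i$ for $i\le j$ during stage $j$, and
that $E$ has length at most $B/R^2$. At the start of the stage, put
$c_j=Mw_{j-1}+b_j$ and $\zeta=\xi_j-r_jc_j$, and assume
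\[
|\zeta|\le B,\qquad |w_i-Mw_{i-1}-b_i|\le B\quad(i<j).
\]
We claim that, on every initial part of the stage on which the equation holds,
\begin{equation}\label{eq:during}
\begin{gathered}
|w_i-w_i(t_{j-1})|+|\widehat m_i-w_i|\le CB/M^3\quad(i<j),\\
|\widehat m_j-c_j|\le2B,\qquad |\xi_j-r_jc_j|\le CRB,\qquad
Q_b(\widehat m)\le CKB^2,
\end{gathered}
\end{equation}
and that at the end of the stage
\begin{equation}\label{eq:end}
w_j(t_j)=c_j+\zeta+O(B/M^2).
\end{equation}

Let $e_i=\widehat m_i-M\widehat m_{i-1}-b_i$, and let $B^*$ be the maximum of
$B$ and all $|e_i|$ over the time interval. For $i<j$, the normal equations are
\[
r_i^2(\widehat m_i-w_i)=Me_{i+1}-e_i,
\]
so $|\widehat m_i-w_i|\le CB^*/M^3$. Since
$r_i\,\dd w_i=(\widehat m_i-w_i)\dd r_i+\dd E_i$ and $r_i\in[R/2,R]$, each
such $w_i$ moves by at most $CB^*/M^3$. Hence
$M\widehat m_{j-1}+b_j=c_j+O(B^*/M^2)$.

Put $Y=\xi_j-r_jc_j$. The last normal equation becomes
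$(1+r_j^2)(\widehat m_j-c_j)=r_jY+O(B^*/M^2)$. Therefore
\[
\dd\frac{Y}{\sqrt{1+r_j^2}}
=\frac{O(B^*/M^2)}{(1+r_j^2)^{3/2}}\,\dd r_j+\frac{\dd E_j}{\sqrt{1+r_j^2}},
\qquad\text{so}\qquad
\frac{Y}{\sqrt{1+r_j^2}}=\zeta+O(B^*/M^2).
\]
It follows that $|e_i|\le B+CB^*/M^2$ for all $i\le j$, and thus $B^*\le2B$.
Substituting this bound gives \eqref{eq:during} and \eqref{eq:end}. For the
last term of $Q_b$ we use
$r_j\widehat m_j-\xi_j=(-Y+O(r_jB/M^2))/(1+r_j^2)=O(B)$.

\subsection*{Step 3. One path}
Apply Step 2 to the safe path, with its offsets $b_j$ and with $B=2\Lambda$,
by induction on $j$. Before stage $j$, $\xi_j$ moves by at most
$\eps_0+MRe^{-\Lambda}$, so $|\zeta|\le\Lambda+1$. By \eqref{eq:during} and
\eqref{eq:end} for the earlier stages, the earlier residuals are at most
$\Lambda+2$, and $|w_i-c_i|\le\Lambda+2$ for $i<j$.

The bounds \eqref{eq:during} imply the hypotheses of Step 1 with room to
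spare. Step 1 in turn gives the equation assumed in Step 2. By continuity, both
hold throughout the stage. This argument needs only $|c_i|\le M-\frac32\sqrt M$
for $i\le j$.

\subsection*{Step 4. The difference of the paths}
Put $\Delta_j=M^{j-1}|\Delta|$. We prove by induction that, at time $t_j$,
\begin{equation}\label{eq:ind}
|\delta w_j-M^{j-1}\Delta|\le\frac{j\Delta_j}{M},\qquad
|\delta w_i|\le\frac{3\Delta_j}M\quad(i<j),\qquad
\max_{[t_j,T]}\|\delta\xi\|\le M^3\Delta_j.
\end{equation}
At the start of stage $j$ we have $|M\delta w_{j-1}|\le2\Delta_j$. This is at
most $1/50$ for $j<K$, and at most $M/50$ for $j=K$. By safety, the second path
has the same offset $b_j$, and Step 3 applies to it as well.

The difference therefore satisfies the equation of Step 2 with $b=0$. As long
as $\|\delta\xi\|\le M^3\Delta_j$, its error has length at most
\[
\eps_0M^3\Delta_j+\poly(M)e^{-\Lambda}\le\Delta_j/R^2.
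\]
The same bound holds for $|\delta\xi_i|$ when $i>j$, and for $|\zeta|$ when
$j\ge2$. For $j=1$ we have $\zeta=\Delta$. The earlier residuals of the
difference are at most $5\Delta_{j-1}\le\Delta_j$.

Apply Step 2 with $B=\Delta_j$. By \eqref{eq:during},
$\|\delta\xi\|\le CM^2\Delta_j$, so the provisional bound persists to the end
of the stage. The earlier $\delta w_i$ move by $O(\Delta_j/M^3)$. By
\eqref{eq:end},
\[
\delta w_1(t_1)=\Delta+O(\Delta_1/M^2),\qquad
\delta w_j(t_j)=M\,\delta w_{j-1}(t_{j-1})+O(\Delta_j/M^2)\quad(j\ge2).
\]
This proves \eqref{eq:ind}. The case $j=K$ is the lemma. \qed

\section{Proof of Theorem~\ref{thm:main} (i) and (iii)}\label{app:net}

\subsection*{Part (i)}
Fix $t$. By Lemma~\ref{lem:window}, there is $j$ with $r_i\ge R_0/2$ for
$i<j$ and $r_i\le R_0e^{-\Lambda}$ for $i>j$. Let $\pi$ be the transition
density of \eqref{eq:chain}. Let $L_i$ and $L_{\rm out}$ be the
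log-likelihoods of tree $i$ and of the output coordinates. Then
\begin{equation}\label{eq:dens}
\mu_t(y)=\int e^{L_{\rm out}(v_K)}
\prod_{i\le K}\pi(v_i\mid v_{i-1})e^{L_i(v_i)}\,\dd v.
\end{equation}
Outside an event of $\mu_t$-probability $d^{-\omega(1)}$, we have
$|y|\le d^{O(1)}$ and the following two properties.

First, the state is regular. By induction from the leaves, using
\eqref{eq:exact}, \eqref{eq:rem} and \eqref{eq:hier}, the log-likelihood of a
subtree rooted at level $\ell$ is
$r\xi v-r^2v^2/2+\text{const}+O(\eps_\ell)$. For $i>j$, this gives
$e^{L_i}=\text{const}\cdot(1+f_i(v_i))$ with $|f_i|\le1/M$.

Second, by Lemma~\ref{lem:law} and Markov's inequality, all but a fraction
$d^{-\omega(1)}$ of \eqref{eq:dens} comes from the box
$|v_i-w_i|\le\Lambda/R_0$, $i<j$. Moreover, $w_i-Mw_{i-1}$ is within
$2\Lambda$ of $2M\ZZ$ for these $i$. On the box, one Gaussian term dominates
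$\pi(v_i\mid v_{i-1})$, and the cross term in its exponent is
$M(v_i-w_i)(v_{i-1}-w_{i-1})$. Thus, for $2\le i<j$, $\pi(v_i\mid v_{i-1})$
is a function of $v_{i-1}$, times a function of $v_i$, times
$1+f_i(v_{i-1},v_i)$, again with $|f_i|\le1/M$.

Expand $\prod_i(1+f_i)$, and keep the terms with at most $p$ factors $f_i$.
The relative error is $O((K/M)^{p+1})$. A constant $p$ makes this smaller than
any prescribed power of $1/d$. At most $(K+1)^p$ terms remain. In each,
integrate out the roots $j<i<K$ that occur in no factor $f_i$; this produces
multi-step transition densities that do not depend on $y$. The term is then a
product of integrals, each of dimension at most $2p+3$.

All log-densities involved are $d^{O(1)}$-Lipschitz. Riemann sums with
polynomially many points therefore give any inverse-polynomial relative
accuracy. Likewise, each $e^{L_i}$ is computed on a grid by alternating Riemann
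sums and products over the $H$ levels. So $\log\mu_t(y)$ is computed by a
constant number of rounds of sums and products with polynomially many
arguments, and of functions of $O(\log d)$ bits.

The Hessian of $\log\mu_t$ is polynomially bounded for $|y|\le d^{O(1)}$. The
two properties above persist, up to a factor $2$, under a sufficiently small
inverse-polynomial shift of $y$. Finite differences thus give
$\nabla\log\mu_t$, and hence $g_t$, to any inverse-polynomial accuracy.

All these operations have threshold circuits of constant depth and polynomial
size \cite{HAB}. A ReLU network simulates each threshold gate exactly on
Boolean inputs. With polynomially many steep ramps, it also rounds each
coordinate of $y$ to $O(\log d)$ bits, except with a probability that can be
made any prescribed power of $1/d$. Clip the output at a polynomial bound.
Since the score has polynomially bounded fourth moment, the exceptional events
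contribute less than $d^{-b}/2$ to the $L^2$ error.

\subsection*{Part (iii)}
Let $|z|\le d$; the complement contributes $o(1)$ after clipping. The
trajectory stays in a ball of polynomial radius. Write $\mu_t$ as an integral
over the values of the inner nodes. Each factor of the integrand is holomorphic
in $y$, $t$ and these values on a complex neighborhood of radius $d^{-O(1)}$,
and its logarithm is polynomially bounded there. On a smaller neighborhood of
this kind, the logarithm of the integrand varies with $(y,t)$ by at most
$1/10$. The score is therefore holomorphic and polynomially bounded there.

Composite Gaussian quadrature, carried out along the trees and then along the
chain, evaluates the score to $p$ bits in time polynomial in $d$ and $p$. A
Taylor method of order $O(p)$ with step $d^{-O(1)}$ solves \eqref{eq:flow} with
local error $2^{-p}$. By Gronwall's inequality, errors grow by at most
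$\exp(d^{O(1)})$. Taking $p=d^{O(1)}$ computes $\Phi(z)$ within $1/2$ in
polynomial time, from polynomially many digits of $z$. A deep ReLU network of
polynomial size extracts these digits outside a set of exponentially small
probability, and simulates the computation. \qed

\end{document}
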